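\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Corruption-Robust Contextual Search: Efficient Algorithms,\\ Cutting Planes with Lies, and Computational Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

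\begin{document}
\maketitle

\begin{abstract}
In contextual search, a learner repeatedly guesses the inner product of a hidden vector in $\R^n$ with a given context and is told only whether the guess was too high or too low.
The \emph{$\eps$-ball regret} counts the guesses that miss by more than $\eps$.
When $C$ answers are corrupted, Paes Leme et al.\ (2022) obtained the optimal regret of $O(C+n\ln(1/\eps))$.
However, their method takes time exponential in $n$, and it has remained open whether polynomial time suffices.
With polynomial-time methods, each corruption has cost a factor that grows with $1/\eps$.
We remove this dependence on $\eps$.
Our first method is a normalized online Newton step that achieves $O(nC+n^2\ln(1/\eps))$ regret in $O(n^2)$ time per round.
Its analysis carries the self-bounding argument of Sakaue et al.\ (2025) over to a norm that changes as the learner proceeds.
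Our second method achieves $O(nC+n\ln(1/\eps))$ regret in polynomial time.
It rests on a cutting-plane method whose tolerance to false cuts is optimal up to a constant factor.
We then answer the open question in the negative.
If noisy sparse parities are hard, no polynomial-time learner has regret $O(C)+\poly(n,1/\eps)$.
If planted sparse vectors are hard to detect, near-optimal regret without corruption forces a cost of $n^{1/2-o(1)}$ per corruption.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many sequential decisions reveal only which side of an unknown value they fell on.
A posted price is accepted or declined, and a dose turns out to be too high or too low.
\emph{Contextual search} models such problems when the unknown value is a linear function of observable features \citep{CLP20,LPV18,LPS21}.
Efficient methods for it discard every parameter that contradicts an answer, so a single wrong answer can eliminate the truth.

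This paper concerns the model with adversarially wrong answers introduced by \citet{KLPS21}.
A vector $\theta^*$ in the unit ball of $\R^n$ is hidden.
For $t=1,\dots,T$, a \emph{learner} sees a context $u_t$, guesses $\ip{\theta^*,u_t}$, and is told whether the guess was too high or too low.
An \emph{adversary} chooses the contexts and falsifies the answer in $C$ rounds, where $C$ is unknown to the learner.
The \emph{$\eps$-ball regret} is the number of guesses that miss by more than $\eps$.

\citet{PPS22} determined the best possible regret, $O(C+n\ln(1/\eps))$.
Their method reweights a density over candidate vectors, so that no answer changes the weight of any candidate by more than a constant factor.
This density is not log-concave, and maintaining it takes time exponential in $n$.
They left open whether the same guarantee is attainable in polynomial time.

Two efficient approaches are available.
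One is to minimize the total absolute error, for which \citet{PPS22} give a polynomial-time bound of $O(C+n\ln T)$.
Converting it to the $\eps$-ball regret loses a factor of $1/\eps$.
The other is to restart a cutting-plane method whenever it exceeds its noiseless guarantee, which can waste $\Theta(n\ln(1/\eps))$ rounds per corruption.
In both cases, the cost of a corruption is unbounded as $\eps\to0$.
Can an efficient learner pay a cost per corruption that is independent of the accuracy, and can that cost be a constant?

\begin{table}[t]
\caption{Bounds on the $\eps$-ball regret with $C$ corruptions. Dependence on the failure probability is omitted. The last two rows are conditional on Assumptions~\ref{as:xor} and~\ref{as:psv}, respectively, and $a>0$ is an arbitrarily small constant.}
\label{tab:comparison}
\vspace{.5em}
\centering\small
\begin{tabular}{lll}
\toprule
 & Regret & Running time\\
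\midrule
\citet{KLPS21} & $(C+1)\ln(1/\eps)\,\poly(n,\ln T)$ & Quasi-polynomial\\
\citet{PPS22} & $O(C+n\ln(1/\eps))$ & Exponential in $n$\\
\citet{PPS22}, via absolute error & $O((C+n\ln T)/\eps)$ & Polynomial\\
Restarting (folklore) & $O((C+1)\,n\ln(1/\eps))$ & Polynomial\\
This work (Theorem~\ref{thm:ons}) & $O(nC+n^2\ln(1/\eps))$ & $O(n^2)$ per round\\
This work (Theorem~\ref{thm:gauge}) & $O(nC+n\ln(1/\eps))$ & Polynomial\\
\midrule
This work (Theorem~\ref{thm:xor}) & $O(C)+\poly(n,1/\eps)$ & Not in polynomial time\\
This work (Theorem~\ref{thm:psv}) & $O(n^{1/2-a}C+n\ln(1/\eps))$ & Not in polynomial time\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We answer the first question affirmatively and, under average-case hardness assumptions, the second negatively.
Table~\ref{tab:comparison} places these results next to earlier ones.

We first give a method with $O(nC+n^2\ln(1/\eps))$ regret that runs in $O(n^2)$ time per round (Theorem~\ref{thm:ons}).
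The idea comes from the work of \citet{STBO25} on online inverse linear optimization.
They replaced costly cutting-plane methods with the online Newton step (ONS) \citep{HAK07} by observing that correct feedback makes the second-order term in its regret bound \emph{self-bounding}.
We apply this argument to residuals measured relative to the hidden vector's length in the learner's current norm.
On that scale, a wrong answer has size at most one, however accurate the learner has become.

We then reduce the regret to $O(nC+n\ln(1/\eps))$ in polynomial time (Theorem~\ref{thm:gauge}).
This is of the same order as the bound of \citet{PPS22} whenever $C=O(\ln(1/\eps))$.
Both of our methods solve a more general cutting-plane game in which some cuts are lies.
As a consequence, we obtain an efficient online learner for halfspaces whose number of mistakes is $O(d)$ times that of the best halfspace in dimension $d$, plus a term logarithmic in the inverse margin (Corollary~\ref{cor:halfspace}).

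Finally, we give lower bounds.
In the cutting-plane game, a cost linear in the dimension per lie is necessary even with unlimited computation (Proposition~\ref{prop:game-lb}).
In contextual search itself, no polynomial-time learner pays a constant per corruption if noisy sparse parities are hard (Theorem~\ref{thm:xor}).
This resolves the question left by \citet{PPS22} under that assumption.
A conjecture on planted sparse vectors raises the necessary cost to $n^{1/2-o(1)}$ for learners that are near-optimal without corruption (Theorem~\ref{thm:psv}).

\subsection{Related work}
Without corruption, \citet{CLP20} analyzed the ellipsoid method for contextual search.
\citet{LPV18} obtained $O(n\ln(n/\eps))$ regret in polynomial time, together with a lower bound of $\Omega(n\ln(1/(\eps\sqrt n)))$.
Search with lies in one dimension is the classical R\'enyi--Ulam game, in which $O(C+\ln(1/\eps))$ comparisons suffice \citep{RMKWS80}.

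The closest work to ours is that of \citet{KLPS21} and \citet{PPS22}.
For the pricing loss, corruption was studied by \citet{GGPS25}, and separating the cost of corruption from the horizon is the subject of \citet{KSCM26} and \citet{CS26}.
\citet{Sak26b} applies small-loss bounds for online convex optimization to contextual search.
To our knowledge, neither the polynomial-time bound of Theorem~\ref{thm:gauge} nor a computational lower bound was known for the $\eps$-ball regret.

The self-bounding analysis of \citet{STBO25} builds on ONS and MetaGrad \citep{EK16}.
It has since led to projection-free \citep{Sak26a} and horizon-free \citep{Cai26} methods for inverse optimization, the latter using a self-normalized rank-one update.
Those results bound a sum of objective gaps, whereas we bound a count.
Our first method also borrows from space dilation \citep{Shor70}, the second-order Perceptron \citep{CCG05}, and rescaled Perceptron methods \citep{DV08,HR17}, which likewise play a determinant against the length of a solution.
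Our second method modifies the randomized center-of-gravity method of \citet{BV04}.

Learning halfspaces by cutting planes goes back to \citet{MT94}.
For i.i.d.\ examples, \citet{KL93} showed how to tolerate adversarial errors at the cost of a factor roughly linear in the dimension.
The polynomial interpolation in Theorem~\ref{thm:xor} is taken from the hardness proof of \citet{Dan16} for agnostic learning of halfspaces.
The hard distribution in Theorem~\ref{thm:psv} is the one studied by \citet{MW21}.

\section{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm and $\B^n$ its unit ball in $\R^n$.
We write $\|x\|_A=\sqrt{x^\top Ax}$ for positive definite $A$, $x_+=\max\{x,0\}$, and $\sgn(0)=1$.
Running times count arithmetic operations, including square roots.

\subsection{Problem setting}
Fix $\eps\in(0,1/2]$ and a hidden vector $\theta^*\in\B^n$.
In round $t$, the adversary chooses a nonzero context $u_t\in\B^n$ based on the past.
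Let $v_t=\ip{\theta^*,u_t}$.
The learner outputs a guess $y_t\in\R$, and the adversary, having seen it, returns $\sigma_t\in\{-1,+1\}$.\footnote{If guesses must lie in $[-1,1]$, the learner can clip them. This does not increase $|y_t-v_t|$, and the correct answer to a guess outside $[-1,1]$ is known in advance.}
The round is \emph{corrupted} if $\sigma_t(v_t-y_t)<0$.
Let $C$ be the number of corrupted rounds, and define the regret by
\[
R_T=\bigl|\{t\le T: |y_t-v_t|>\eps\}\bigr|.
\]
Some formulations compare $y_t$ with a perturbed value in the corrupted rounds, which changes the regret by at most the number of perturbations.
The learner never observes whether it incurred a loss.
Our methods know $\eps$, but neither $C$ nor $T$.

\subsection{Cutting planes with lies}
We reduce contextual search to the following game.

\begin{definition}\label{def:game}
In step $k=1,2,\dots$ of the \emph{cutting-plane game} in $\R^d$, the player outputs $w_k\in\R^d$ and receives a nonzero \emph{cut} $z_k\in\R^d$ with $\ip{w_k,z_k}\le0$.
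Given a unit vector $w^*$ and $\gamma\in(0,1]$, the cut is \emph{truthful} if $\ip{w^*,z_k}\ge\gamma\|z_k\|$, and it is a \emph{lie} otherwise.
\end{definition}

We seek a player for which any $N$ steps containing $L$ lies satisfy a small upper bound on $N$ in terms of $L$.
Without lies, the center-of-gravity method allows at most $M=O(d\ln(2/\gamma))$ steps.
Restarting it after every $M+1$ steps gives $N\le(M+1)(L+1)$, which is the folklore bound in Table~\ref{tab:comparison}.

Algorithm~\ref{alg:reduction} runs a player in dimension $d=n+1$.
It probes slightly above or below its estimate and passes on a cut only if the answer points away from the estimate.

\begin{algorithm}[t]
\caption{Contextual search from a cutting-plane player}\label{alg:reduction}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Let $(w',w_0)\in\R^n\times\R$ be the player's current output. Observe $u_t$ and set $p_t=\ip{w',u_t}$.
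\If{$|p_t|\ge2w_0$} \Comment{Degenerate round}
\State Guess $y_t=0$ and send the cut $(-\sgn(p_t)u_t,\,2)$ to the player.
\Else
\State Set $\hat v_t=p_t/w_0$, draw $s_t\in\{-1,+1\}$ uniformly, and guess $y_t=\hat v_t+s_t\eps/2$.
\State If $\sigma_t=s_t$, send the cut $s_t(u_t,\,-\hat v_t)$ to the player.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Let $w^*=(\theta^*,1)/\|(\theta^*,1)\|$ and $\gamma=\eps/7$.
The cuts sent by Algorithm~\ref{alg:reduction} are legal, and at most $C$ of them are lies.
If $N$ is the number of cuts, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le3\bigl(N+C+\ln(1/\delta)\bigr).
\]
\end{lemma}
\begin{proof}
In a degenerate round, the cut $z$ satisfies $\ip{(w',w_0),z}=2w_0-|p_t|\le0$ and $\ip{(\theta^*,1),z}\ge1$.
In any other round, we have $w_0>0$ and $|\hat v_t|<2$, and the cut is orthogonal to $(w',w_0)$.
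If it is sent in an uncorrupted round, then $s_t(v_t-y_t)\ge0$, so $\ip{(\theta^*,1),z}=s_t(v_t-\hat v_t)\ge\eps/2$.
In both cases, $0<\|z\|\le\sqrt5$.
Since $\|(\theta^*,1)\|\le\sqrt2$ and $2\sqrt{10}<7$, only corrupted rounds produce lies.

Let $I_t$ indicate that round $t$ is nondegenerate and $|v_t-\hat v_t|>\eps/2$.
A loss in a nondegenerate round implies $I_t=1$.
Let $J_t$ indicate that $I_t=1$ and $s_t=\sgn(v_t-\hat v_t)$.
If $J_t=1$, then $s_t(v_t-y_t)>0$, so either a cut is sent or the round is corrupted.
Hence $\sum_tJ_t\le N-N_0+C$, where $N_0$ is the number of degenerate rounds.

The value of $I_t$ is determined before $s_t$ is drawn, and $e^{1/3}(1+e^{-1})/2<1$.
Thus $\exp(\sum_{i\le t}(I_i/3-J_i))$ is a supermartingale.
By Markov's inequality, $\sum_tI_t\le3\sum_tJ_t+3\ln(1/\delta)$ with probability at least $1-\delta$.
Combining this with $R_T\le N_0+\sum_tI_t$ completes the proof.
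\end{proof}

\subsection{Self-bounding and approximate centers}\label{sec:tools}
We recall the argument of \citet{STBO25} as motivation for Section~\ref{sec:ons}.
Let $r_t\in[-B,B]$ be the instantaneous linearized regret against the hidden vector.
Running ONS on a quadratic surrogate gives
\begin{equation}\label{eq:stbo}
\sum_t r_t\le\frac{O(n\ln T)}{\eta}+\eta\sum_tr_t^2,\qquad \eta=\frac1{5B}.
\end{equation}
Correct feedback ensures $r_t\ge0$ and hence $r_t^2\le Br_t$, so the last sum is absorbed into the left-hand side.
Incorrect feedback adds an error term to this self-bounding inequality.
Used directly in our setting, the argument may credit a truthful cut with only $\eps$ while charging a lie on the fixed scale $B$.
We will therefore let the scale move.

For Section~\ref{sec:gauge}, we need two standard subroutines.
Call $w$ a \emph{center} of a convex body $K$ if every closed halfspace containing $w$ contains at least $1/4$ of the volume of $K$.

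\begin{proposition}[{cf.\ \citep{BV04,GLS88,LV06}}]\label{prop:tools}
Let $K$ be a convex body given by a membership oracle, with $r\B^d\subseteq K\subseteq\B^d$ for a known $r>0$.
\begin{enumerate}
\item[(i)] A point that is a center of $K$ with probability at least $1-\delta$ can be computed with $\poly(d,\ln(1/r),\ln(1/\delta))$ operations and oracle calls.
\item[(ii)] Given $z\ne0$, a number in $[h,2h]$, where $h=\max_{w\in K}\ip{z,w}$, can be computed with $\poly(d,\ln(1/r))$ operations and oracle calls.
\end{enumerate}
\end{proposition}

For (i), if $K$ is isotropic, a halfspace containing a point at distance $s$ from the centroid contains at least a $1/e-s$ fraction of its volume \citep{BV04}.
By affine invariance, the mean of polynomially many nearly uniform samples is therefore a center, and such samples can be drawn after rounding $K$ \citep{GLS88,LV06}.
Part (ii) is linear optimization from membership queries \citep{GLS88}, using $h\ge r\|z\|$.

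\section{An $O(n^2)$-time method based on ONS}\label{sec:ons}
Our first player is deterministic.
It sets $\tau=1/(8d)$, $A_0=I_d$, and $b_0=0$.
In step $k$, it outputs $w_k=A_{k-1}^{-1}b_{k-1}$ and, on receiving $z_k$, computes
\begin{equation}\label{eq:update}
g_k=\frac{z_k}{\|z_k\|_{A_{k-1}^{-1}}},\qquad
A_k=A_{k-1}+\tau g_kg_k^\top,\qquad
b_k=(1-\tau^2)b_{k-1}+g_k.
\end{equation}
When $\ip{w_k,z_k}=0$, as in every nondegenerate round of Algorithm~\ref{alg:reduction}, this simplifies to
$w_{k+1}=(1-\tau^2)w_k+A_k^{-1}g_k$.
It is thus an ONS update with a normalized gradient and a small weight decay.

\begin{theorem}\label{thm:ons}
For every unit vector $w^*$ and every $\gamma\in(0,1]$, if the first $N$ cuts received by the player \eqref{eq:update} contain $L$ lies, then
\[
N\le18dL+64d^2\ln(e/\gamma).
\]
Consequently, Algorithm~\ref{alg:reduction} with this player satisfies, with probability at least $1-\delta$,
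\[
R_T=O\bigl(nC+n^2\ln(1/\eps)+\ln(1/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
Define
\[
\rho_k=\|w^*\|_{A_k},\qquad r_k=\frac{\ip{w^*,g_k}}{\rho_{k-1}},\qquad V=\sum_{k=1}^Nr_k^2.
\]
Since $\|g_k\|_{A_{k-1}^{-1}}=1$, the Cauchy--Schwarz inequality gives $|r_k|\le1$.
We also have $\rho_0=1$ and
\begin{equation}\label{eq:rho}
\rho_k^2=\rho_{k-1}^2+\tau\ip{w^*,g_k}^2=\rho_{k-1}^2(1+\tau r_k^2).
\end{equation}

We first derive a counterpart of \eqref{eq:stbo}.
The condition $\ip{w_k,z_k}\le0$ means $b_{k-1}^\top A_{k-1}^{-1}g_k\le0$.
Together with $A_k\succeq A_{k-1}$, this gives
\[
\|b_k\|_{A_k^{-1}}^2\le\|b_k\|_{A_{k-1}^{-1}}^2\le(1-\tau^2)\|b_{k-1}\|_{A_{k-1}^{-1}}^2+1.
\]
By induction, $\|b_k\|_{A_k^{-1}}\le1/\tau$.
Hence $S_k=\ip{w^*,b_k}/\rho_k$ satisfies $|S_k|\le1/\tau$ and $S_0=0$.
Taking the inner product of the update of $b_k$ with $w^*/\rho_{k-1}$ and using \eqref{eq:rho}, we obtain
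$S_k\sqrt{1+\tau r_k^2}=(1-\tau^2)S_{k-1}+r_k$.
Since $0\le\sqrt{1+x}-1\le x/2$ for $x\ge0$, it follows that
\[
r_k=S_k-S_{k-1}+\tau^2S_{k-1}+\Bigl(\sqrt{1+\tau r_k^2}-1\Bigr)S_k
\le S_k-S_{k-1}+\tau+\frac{r_k^2}{2}.
\]
Summing over $k$ yields
\begin{equation}\label{eq:second-order}
\sum_{k=1}^Nr_k\le\frac1\tau+\tau N+\frac V2.
\end{equation}

Next comes the self-bounding step.
A truthful cut has $r_k\in[0,1]$, so $r_k^2\le r_k$.
A lie has $r_k^2\le1\le r_k+2$.
Thus $V\le\sum_kr_k+2L$, and \eqref{eq:second-order} implies
\begin{equation}\label{eq:V}
V\le\frac2\tau+2\tau N+4L.
\end{equation}

It remains to show that $V$ is large when $N$ is.
Let $L_k$ be the number of lies among the first $k$ cuts.
We claim that
\begin{equation}\label{eq:trace}
\tr A_k\le d\,(1+\tau)^{L_k}\rho_k^2/\gamma^2.
\end{equation}
This holds for $k=0$, and step $k$ increases the trace by $\tau\|g_k\|^2$.
For a truthful cut, this increase is at most $\tau\ip{w^*,g_k}^2/\gamma^2=(\rho_k^2-\rho_{k-1}^2)/\gamma^2$, which preserves \eqref{eq:trace}.
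For a lie, $\|g_k\|^2\le\lambda_{\max}(A_{k-1})\le\tr A_{k-1}$.
The trace then grows by a factor of at most $1+\tau$, which also preserves \eqref{eq:trace} because $\rho_k\ge\rho_{k-1}$.

By the matrix determinant lemma, $\det A_N=(1+\tau)^N$.
The AM--GM inequality, \eqref{eq:trace}, and \eqref{eq:rho} give
\[
(1+\tau)^{N/d}\le\frac{\tr A_N}{d}\le\frac{(1+\tau)^Le^{\tau V}}{\gamma^2}.
\]
Taking logarithms and using $\ln(1+\tau)\ge\tau/2$ and \eqref{eq:V}, we obtain
\[
\frac Nd\le L+2V+\frac4\tau\ln\frac1\gamma\le9L+4\tau N+\frac4\tau\ln\frac e\gamma.
\]
Since $4\tau N=N/(2d)$, rearranging proves the bound on $N$.
The regret bound follows from Lemma~\ref{lem:reduction}.
\end{proof}

\paragraph{Time complexity.}
The player stores $A_k^{-1}$ and updates it by the Sherman--Morrison formula.
A round that sends a cut takes $O(n^2)$ time, and any other round takes $O(n)$ time.
The memory is $O(n^2)$ numbers.
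None of these quantities depends on $T$, $C$, or $\eps$.

\section{Optimal dependence on the accuracy}\label{sec:gauge}
As with the ellipsoid method, the bound above is quadratic in the dimension even without lies.
To make it linear, we replace the quadratic norm $\|\cdot\|_{A_k}$ with a general convex gauge $F_k$.
We keep the property that made the proof work: the penalty added by a cut is bounded by the current gauge itself.

The player starts with $F_0(w)=\|w\|$ and writes $K_k=\{w\in\R^d:F_k(w)\le1\}$.
In step $k$, it outputs a center $w_k$ of $K_{k-1}$.
On receiving $z_k$, it computes $\hat h_k\in[h_k,2h_k]$, where $h_k=\max_{w\in K_{k-1}}\ip{-z_k,w}$, and sets
\begin{equation}\label{eq:gauge}
F_k(w)=F_{k-1}(w)+\frac{\ip{-z_k,w}_+}{\hat h_k}.
\end{equation}
Each $F_k$ is convex and positively homogeneous, hence subadditive.
Geometrically, the part of $K_{k-1}$ on the wrong side of the cut is pulled toward the origin rather than deleted.
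The player uses Proposition~\ref{prop:tools}, with failure probability $\delta/(2k^2)$ for the $k$th center.

\begin{theorem}\label{thm:gauge}
With probability at least $1-\delta$, the following holds for all $N$, all unit vectors $w^*$, and all $\gamma\in(0,1]$.
If the first $N$ cuts received by the player \eqref{eq:gauge} contain $L$ lies, then
\[
N\le9dL+12d\ln(2/\gamma).
\]
Consequently, Algorithm~\ref{alg:reduction} with this player satisfies, with probability at least $1-2\delta$,
\[
R_T=O\bigl(nC+n\ln(1/\eps)+\ln(1/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
Since $\sum_k\delta/(2k^2)<\delta$, we may assume that every $w_k$ is a center.
By homogeneity, $\ip{-z_k,w}\le h_kF_{k-1}(w)$ for all $w$.
Therefore,
\begin{equation}\label{eq:double}
F_{k-1}\le F_k\le2F_{k-1}.
\end{equation}
In particular, $2^{-k}\B^d\subseteq K_k\subseteq\B^d$, so each $K_k$ is a convex body and each $h_k$ is positive.

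We first show that every cut, truthful or not, shrinks the volume by a constant factor.
For any measurable cone $H$ with apex at the origin, homogeneity gives
\begin{equation}\label{eq:cone}
\int_He^{-F_k(w)}\,dw=\int_0^\infty e^{-s}\vol(sK_k\cap H)\,ds=d!\,\vol(K_k\cap H).
\end{equation}
Fix $k$.
Let $\mu$ be the probability measure with density proportional to $e^{-F_{k-1}}$, and set $X(w)=\ip{-z_k,w}$ and $H=\{w:X(w)\ge0\}$.
The halfspace $H$ contains $w_k$, so \eqref{eq:cone} implies $\mu(H)\ge1/4$.

Choose $\bar w\in K_{k-1}$ with $X(\bar w)=h_k$.
For $s\ge0$, we have $\{X\ge sh_k\}=H+s\bar w$, and subadditivity gives $F_{k-1}(w+s\bar w)\le F_{k-1}(w)+s$.
Translating the integral over $H$ thus shows that $\mu(X\ge sh_k)\ge e^{-s}/4$.
Using \eqref{eq:cone} with the cone $\R^d$ and $\hat h_k\le2h_k$, we obtain
\[
1-\frac{\vol(K_k)}{\vol(K_{k-1})}
=\E_\mu\bigl[1-e^{-X_+/\hat h_k}\bigr]
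=\int_0^\infty e^{-s}\,\mu(X\ge s\hat h_k)\,ds
\ge\frac14\int_0^\infty e^{-3s}\,ds=\frac1{12}.
\]
Hence $\vol(K_N)\le e^{-N/12}\vol(\B^d)$.

For a lower bound on the volume, take any $w\in w^*+\gamma\B^d$, so that $F_0(w)\le2$.
A truthful cut satisfies $\ip{z_k,w}\ge0$ and leaves the gauge of $w$ unchanged.
By \eqref{eq:double}, a lie at most doubles it.
Thus $K_N\supseteq2^{-(L+1)}(w^*+\gamma\B^d)$, and
\[
\bigl(2^{-(L+1)}\gamma\bigr)^d\le e^{-N/12}.
\]
Since $12\ln2<9$, this proves the bound on $N$.
The regret bound follows from Lemma~\ref{lem:reduction}.
\end{proof}

\paragraph{Time complexity.}
Membership in $K_k$ is tested in $O(dk)$ time by evaluating $F_k$.
Since $2^{-k}\B^d\subseteq K_k\subseteq\B^d$, Proposition~\ref{prop:tools} implements step $k$ in $\poly(d,k,\ln(1/\delta))$ time.
The total time is therefore always $\poly(n,T,\ln(1/\delta))$.
On the event of Theorem~\ref{thm:gauge}, it is $O(nT)+\poly(n,C,\ln(1/\eps),\ln(1/\delta))$.

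\subsection{Online learning of halfspaces}
The same player gives a mistake bound for online classification with no realizability assumption.
Let $(x_t,\lambda_t)$ be an arbitrary sequence of nonzero examples in $\R^d$ with labels in $\{-1,+1\}$, and define
\[
\mathrm{OPT}_\gamma=\min_{\|w\|=1}\bigl|\{t\le T:\lambda_t\ip{w,x_t}<\gamma\|x_t\|\}\bigr|.
\]
The learner predicts $\sgn\ip{w,x_t}$ using the player's current output $w$.
After each mistake, it sends the cut $\lambda_tx_t$, which is legal.
For a minimizer in the definition of $\mathrm{OPT}_\gamma$, at most $\mathrm{OPT}_\gamma$ of these cuts are lies.
Theorem~\ref{thm:gauge} therefore gives the following.

\begin{corollary}\label{cor:halfspace}
There is a polynomial-time online learner that, with probability at least $1-\delta$, makes at most
\[
\inf_{\gamma\in(0,1]}\bigl\{9d\cdot\mathrm{OPT}_\gamma+12d\ln(2/\gamma)\bigr\}
\]
mistakes.
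\end{corollary}

For example, every threshold function on the Boolean cube has a representation with margin $\gamma=2^{-O(d\ln d)}$ \citep{MTT61}.
If the best such function makes $\mathrm{OPT}$ errors, the learner makes $O(d\cdot\mathrm{OPT}+d^2\ln d)$ mistakes.
Restarting gives only $O((\mathrm{OPT}+1)\,d^2\ln d)$.

\section{Lower bounds}\label{sec:lower}
We now examine the factor multiplying $C$.
In the cutting-plane game, it cannot be improved beyond a constant.

\begin{proposition}\label{prop:game-lb}
Let $\gamma\le1/(2d)$ and let $L$ be a positive integer.
Against any player, an adversary can produce $dL$ legal cuts such that, for some unit vector $w^*$, at most $L$ of them are lies.
\end{proposition}
\begin{proof}
Given $w_k$, let $i_k$ maximize $|w_k(i)|$ over $i\in\{1,\dots,d\}$.
Set $z_k(i_k)=-d\sgn(w_k(i_k))$ and $z_k(j)=1$ for $j\ne i_k$.
Then $\ip{w_k,z_k}\le0$ and $\|z_k\|\le2d$, so the cut is truthful for every standard basis vector $e_j$ with $j\ne i_k$.
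Some index $j$ occurs at most $L$ times among $i_1,\dots,i_{dL}$, and we take $w^*=e_j$.
\end{proof}

A contextual search learner need not commit to a vector before it sees the context.
This is how \citet{PPS22} avoid the factor of $n$.
The remaining results show that this freedom cannot be fully exploited in polynomial time.

Call a learner \emph{efficient} if it runs in $\poly(n,T,1/\eps)$ time.
It may be randomized and may know $T$ and $C$.
An expected regret bound is required to hold for every $\theta^*$ and every adversary that corrupts at most $C$ rounds.
The assumptions below refer to the same model of computation as the learner.

\subsection{No constant cost per corruption}
Our first assumption is the hardness of noisy sparse parities, also called sparse LPN \citep{Ale03,ABW10}.

\begin{assumption}\label{as:xor}
There is a constant $c>0$ such that the following holds for every $\eta\in(0,1/2)$ and every sufficiently large constant $\ell$.
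Let $T=\lceil m^{c\ell}\rceil$, and let $E_1,\dots,E_T$ be independent uniform $\ell$-subsets of $\{1,\dots,m\}$.
No $\poly(m)$-time test given $(E_t,\lambda_t)_{t\le T}$ distinguishes the following cases with advantage $1/2$ for all large $m$.
\begin{itemize}
\item \emph{Null:} the labels $\lambda_t\in\{-1,+1\}$ are independent and uniform.
\item \emph{Planted:} $\chi\in\{-1,+1\}^m$ is uniform, and each $\lambda_t$ is $\prod_{i\in E_t}\chi_i$ flipped independently with probability $\eta$.
\end{itemize}
\end{assumption}

Known polynomial-time algorithms need roughly $m^{\ell/2}$ samples, and sum-of-squares lower bounds support this threshold \citep{KMOW17}.

\begin{theorem}\label{thm:xor}
Under Assumption~\ref{as:xor}, there is no constant $A\ge1$ for which an efficient learner achieves $\E[R_T]\le AC+(n/\eps)^A$.
\end{theorem}
\begin{proof}
Suppose that such a learner exists.
Set $\eta=1/(300(A+1))$ and $D=\lceil\sqrt{2\ell\ln(2/\eta)}\rceil+1$.
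Choose the constant $\ell$ large enough that the assumption applies and $c\ell>4AD$.
This is possible because $D=O(\sqrt\ell)$.

There are at most $D+1$ integers $j$ with $|j|\le D$ and $j\equiv\ell\pmod 2$.
Let $P(x)=\sum_{i=0}^DP_ix^i$ take the value $(-1)^{(\ell-j)/2}$ at each of them.
Its coefficients do not depend on $m$.
Writing $\Sigma_t=\sum_{i\in E_t}\chi_i$, we have $P(\Sigma_t)=\prod_{i\in E_t}\chi_i$ whenever $|\Sigma_t|\le D$.

Let $\mathbf1_{E_t}\in\R^m$ be the indicator vector of $E_t$, and define
\[
n=\sum_{i=0}^Dm^i,\qquad \eps=n^{-3},\qquad
u_t=\frac1n\bigl(\mathbf1_{E_t}^{\otimes i}\bigr)_{i=0}^D,\qquad
\theta^*=\frac1n\bigl(P_i\,\chi^{\otimes i}\bigr)_{i=0}^D.
\]
For large $m$, both vectors lie in $\B^n$, and $\ip{\theta^*,u_t}=P(\Sigma_t)/n^2$.
Moreover, $(n/\eps)^A=O(m^{4AD})=o(T)$.

The test runs the learner with the corruption budget $C=\lfloor3\eta T\rfloor$ on the contexts $u_t$, and answers $\sigma_t=\sgn(\lambda_t/n^2-y_t)$.
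This does not require knowing $\chi$.
It counts the number $Q$ of rounds with $|y_t-\lambda_t/n^2|>\eps$ and outputs ``planted'' if $Q\le T/4$.

In the null case, $\lambda_t$ is independent of $y_t$ and the past, and no guess is within $\eps$ of both $n^{-2}$ and $-n^{-2}$.
Each round is therefore counted with conditional probability at least $1/2$.
By Azuma's inequality, $Q>T/4$ with probability $1-o(1)$.

In the planted case, $|\frac\ell m\sum_i\chi_i|\le1$ with probability $1-o(1)$.
For such $\chi$, Hoeffding's inequality for sampling without replacement \citep{Hoe63} gives
\[
\Pr[|\Sigma_t|>D]\le2e^{-(D-1)^2/(2\ell)}\le\eta.
\]
Hence the events $\lambda_t\ne P(\Sigma_t)$, which are independent given $\chi$, each have probability at most $2\eta$.
With probability $1-o(1)$, at most $C$ of them occur.
Fix any such $\chi$ and sample.
The simulation is then a valid instance with at most $C$ corrupted rounds, and $Q\le R_T+C$.
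Thus
\[
\E[Q]\le3\eta(A+1)T+o(T)=T/100+o(T).
\]
By Markov's inequality, the test outputs ``planted'' with probability at least $0.96-o(1)$.
This contradicts Assumption~\ref{as:xor}.
\end{proof}

\subsection{A polynomial cost per corruption}
Our second assumption concerns a Bernoulli--Gaussian vector planted in a random subspace, stated here in terms of samples.

\begin{assumption}\label{as:psv}
Fix constants $b\in(0,1/2)$ and $c\in(1,2-2b)$, and let $q=n^{-b}$ and $T=\lceil n^c\rceil$.
No $\poly(n)$-time test given $T$ samples in $\R^{n+1}$ distinguishes the following cases with both error probabilities tending to zero.
\begin{itemize}
\item \emph{Null:} the samples are independent standard Gaussian vectors.
\item \emph{Planted:} $w$ is a uniform unit vector, and the $t$th sample is $\xi_tw+(I-ww^\top)\zeta_t$.
Here $\zeta_t$ is standard Gaussian, and $\xi_t$ is zero with probability $1-q$ and $\mathcal N(0,1/q)$ otherwise, all independently.
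\end{itemize}
\end{assumption}

These parameters satisfy $nq\gg\sqrt T$.
In this regime, \citet{MW21} prove that low-degree polynomials fail to detect a planted sparse vector, whereas a spectral method succeeds when $nq\ll\sqrt T$.

\begin{theorem}\label{thm:psv}
Let $\alpha\in[0,1/2)$ and $\beta<2-2\alpha$ be constants.
Under Assumption~\ref{as:psv}, no efficient learner achieves $\E[R_T]=O(n^\alpha C+n^\beta)$ for $\eps=n^{-4}$.
In particular, none achieves $\E[R_T]=O(n^\alpha C+n\ln(1/\eps))$.
\end{theorem}
\begin{proof}
Suppose that such a learner exists.
Choose $b\in(\alpha,1/2)$ with $2-2b>\beta$, and then choose $c$ with $\max\{1,\beta\}<c<2-2b$.
Write the $t$th sample as $(x_t,\lambda_t)\in\R^n\times\R$.

The test outputs ``null'' if some $\|x_t\|$ exceeds $n$.
Otherwise, it runs the learner with the budget $C=\lfloor2qT\rfloor$ on the contexts $u_t=x_t/n$, and answers $\sigma_t=\sgn(\lambda_t/n^2-y_t)$.
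It outputs ``planted'' if and only if $|y_t-\lambda_t/n^2|\le\eps$ in some round.

In the null case, condition on $x_1,\dots,x_T$.
Then $\lambda_t$ is standard Gaussian and independent of $y_t$, so $\Pr[|\lambda_t-n^2y_t|\le n^{-2}]\le n^{-2}$.
The test errs with probability at most $T/n^2=o(1)$.

In the planted case, write $w=(w',w_0)$.
With probability $1-o(1)$, the following three events occur.
\begin{itemize}
\item $|w_0|\ge1/n$. This fails with probability $O(n^{-1/2})$.
\item $\|x_t\|\le|\xi_t|+\|\zeta_t\|\le n$ for all $t$, by Gaussian tail bounds and $1/q\le\sqrt n$.
\item At most $C$ of the $\xi_t$ are nonzero, by a Chernoff bound and $qT\to\infty$.
\end{itemize}
Fix such an outcome and set $\theta^*=-w'/(nw_0)\in\B^n$.
If $\xi_t=0$, then $\ip{w',x_t}+w_0\lambda_t=0$, and hence $\ip{\theta^*,u_t}=\lambda_t/n^2$.
The simulation is therefore a valid instance with at most $C$ corrupted rounds, and
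\[
\E[R_T]=O(n^{\alpha-b}T+n^\beta)=o(T).
\]
By Markov's inequality, $R_T<T/2$ with probability $1-o(1)$.
Since $C<T/2$ for large $n$, some round then has $\xi_t=0$ and incurs no loss, so the test outputs ``planted.''
This contradicts Assumption~\ref{as:psv}.
The last statement follows by taking $\beta\in(1,2-2\alpha)$.
\end{proof}

The two theorems complement each other.
Theorem~\ref{thm:xor} excludes a constant cost per corruption whatever polynomial is allowed as the additive term.
Theorem~\ref{thm:psv} excludes a cost of $n^{1/2-\Omega(1)}$ when the additive term is nearly linear in $n$, as it is in Theorem~\ref{thm:gauge}.

\section{Conclusion and discussion}
We have shown that an efficient contextual search learner can pay $O(n)$ per corruption at every accuracy.
A normalized ONS does so in $O(n^2)$ time per round, and a center-of-gravity method does so with the additive term $O(n\ln(1/\eps))$.
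Under average-case assumptions, the optimal regret of $O(C+n\ln(1/\eps))$ cannot be attained in polynomial time.

Some limitations remain.
The computational lower bounds are conditional, and we have not determined the exact cost of a corruption for efficient learners.
With a near-optimal additive term, it lies between $n^{1/2-o(1)}$ and $O(n)$.
By Proposition~\ref{prop:game-lb}, a better bound for the cutting-plane game cannot close this gap.
It also remains open whether the regret of Theorem~\ref{thm:gauge} is attainable at the per-round cost of Theorem~\ref{thm:ons}, or without the random probing in Algorithm~\ref{alg:reduction}.

\end{document}
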